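# CoNDOR: Well-Conditioned Diagonal State-Space Models for Any Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

SaFARi attaches a state-space model (SSM) to any differentiable frame. Its finite-dimensional version has a mixing error, however, and its fast algorithms need a transition matrix that can be stably diagonalized. We show that the coefficients of any square-integrable frame can be computed online, to any accuracy, by a diagonal SSM whose condition number is bounded by an absolute constant. We also determine the cost in states. If some SSM with $n$ states has error $\eta$, then a diagonal SSM with

$$(1+o(1))\,n\,\max\Big\{1,\frac{\log(1/\varepsilon)}{\log\kappa}\Big\}$$

states has error at most $\eta+\varepsilon$ and condition number at most $\kappa$. The $o(1)$ tends to zero as $\kappa\to\infty$, uniformly in the frame, $n$ and $\varepsilon$. A lower bound for the Legendre basis shows that this count is optimal, including its leading constant. We call the construction CoNDOR: CoNditioned Diagonal Online Representation.

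## 1 Introduction

An SSM summarizes a growing signal in a vector of fixed size. In HiPPO (Gu et al., 2020), that vector holds the coefficients of the signal's history in an orthogonal basis. SaFARi (Babaei et al., 2025a) extends the idea to general frames, so that the representation can be matched to the signal.

Two difficulties arise when such a model is run with finitely many states. First, the state is usually no longer the true coefficient vector. Second, fast evaluation relies on diagonalizing the transition matrix, and the change of coordinates may amplify rounding errors enormously. The scaled Legendre model escapes the first difficulty but is the standard example of the second.

In this work we remove both difficulties for every frame. The model is diagonal from the start, and it may use more states than the smallest dense model of the same accuracy. The question is then how many more states are needed.

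Our contributions are these:

- **Diagonal SSMs for any frame.** For both the scaled and the translated measure, we construct a finite diagonal SSM with prescribed error and prescribed condition number. The frame need not be differentiable or orthogonal (Theorem 1).
- **A sharp trade-off.** Error $\varepsilon$ and condition number $\kappa$ cost a factor $(1+o(1))\max\{1,\log(1/\varepsilon)/\log\kappa\}$ in states over the best unrestricted SSM. No smaller factor works for all frames (Theorem 3).

Section 2 reviews SaFARi and earlier work on diagonalization, and Section 3 collects the analytic tools. Section 4 states the main theorem. Section 5 gives the construction, its error bound and its optimality. Section 6 covers running time, and Section 7 concludes. All proofs are in the appendix.

## 2 Background

### 2.1 State-space models

Let $\Phi=\{\phi_i\}_{i<N}\subset L^2(0,1)$ be any finite family, such as a truncated frame. The coefficients of an input $u$ at time $T$, for the scaled and the translated measure respectively, are

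$$c_i(T)=\frac1T\int_0^T u(t)\,\overline{\phi_i}\Big(\frac tT\Big)dt,\qquad c_i(T)=\frac1\theta\int_{T-\theta}^T u(t)\,\overline{\phi_i}\Big(\frac{t-T+\theta}{\theta}\Big)dt. \tag{1}$$

Write $w_T$ for the window length, which is $T$ or $\theta$. We seek constant matrices $A,B,C$ for which the output $\hat c$ of

$$w_T\,\frac{d}{dT}\vec x(T)=-A\vec x(T)+Bu(T),\qquad \hat c(T)=C\vec x(T) \tag{2}$$

stays close to $c(T)$.

### 2.2 SaFARi

The main results of Babaei et al. (2025a, Theorems 1 and 2) derive an equation of the form (2), with $C=I$, for a complete frame of differentiable functions. With $\widetilde\phi_j$ the dual frame, they take $B_i=\overline{\phi_i}(1)$ and

$$A_{ij}=\delta_{ij}+\int_0^1 t\,\overline{\phi_i'}\,\widetilde\phi_j\,dt\quad\text{(scaled)},\qquad A_{ij}=\overline{\phi_i}(0)\widetilde\phi_j(0)+\int_0^1\overline{\phi_i'}\,\widetilde\phi_j\,dt\quad\text{(translated)}. \tag{3}$$

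Their recommended finite model, the dual of truncation (DoT), applies (3) to the first $N$ frame elements. The gap between its state and (1) is the *mixing error*.

### 2.3 Limitations of existing constructions

Once $\Phi$ is chosen, DoT has no parameter that reduces the mixing error. The bound on this error in Babaei et al. (2025a, Theorem 4) is proved by treating the eigenvector matrix of $A$ as an isometry, and their closed-form kernels (Theorems 6 and 7) assume that $A$ is diagonalizable. Formula (3) guarantees neither property. Wavelet frames behave well in experiments (Babaei et al., 2025b; Solozabal et al., 2026), whereas the scaled Legendre matrix (LegS) has exponentially ill-conditioned eigenvectors (Gu et al., 2022a).

S4D obtains a diagonal model by dropping a rank-one term from LegS (Gu et al., 2022b). Yu et al. (2024), the closest work to ours, show that this approximation does not converge uniformly over inputs. They propose perturbing $A$ before diagonalizing it, following Davies (2007). The underlying guarantee, due to Banks et al. (2021), is an eigenvector condition number of $O(n^{3/2}/\delta)$ after a perturbation of relative size $\delta$. It deteriorates with both dimension and accuracy.

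Ran-Milo et al. (2024) obtain complex diagonal models with moderate parameters, using a number of states that grows with the time horizon. Approximation by simple poles and by diagonal transitions is also studied by Fisher et al. (2022) and Rochau (2026). To our knowledge, the literature does not determine how many states are needed at a given accuracy and conditioning.

## 3 Mathematical Preliminaries

We write $a\lesssim b$ when $a/b$ is bounded by an absolute constant. Points of $\mathbb C_+=\{\operatorname{Re}s>0\}$ are written $s=x+iy$, and $dA$ is area measure. The Hardy space facts below are in Garnett (2007, Chapters I and II).

**Hardy space:** The Laplace transform identifies $L^2(0,\infty)$ isometrically with $H^2=H^2(\mathbb C_+)$, where $\|f\|^2=\frac1{2\pi}\int|f(iy)|^2dy$. The reproducing kernel is $k_w(s)=1/(s+\bar w)$, and $\|k_w\|^2=1/(2\operatorname{Re}w)$.

**Blaschke products:** A Blaschke product of degree $n$ is a unimodular multiple of $\Theta(s)=\prod_{j=1}^n\frac{s-a_j}{s+\bar a_j}$ with $a_j\in\mathbb C_+$. These are exactly the proper holomorphic maps of degree $n$ from $\mathbb C_+$ to the unit disc. Let $P_\Theta$ be the orthogonal projection onto the $n$-dimensional space $\mathcal K_\Theta=H^2\ominus\Theta H^2$. The boundary formula $g^\sharp=\Theta\bar g$ defines an antilinear isometry of $\mathcal K_\Theta$.

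**Carleson measures:** For a half-open dyadic interval $I\subset\mathbb R$, define

$$Q_I=\{y\in I,\ 0<x\le2|I|\},\qquad S_I=\{y\in I,\ |I|<x\le 2|I|\}.$$

The squares $S_I$ tile $\mathbb C_+$, and $Q_I=\bigcup_{J\subseteq I}S_J$. For a complex measure $\sigma$, put $\|\sigma\|_{\rm C}=\sup_I|\sigma|(Q_I)/|I|$. Carleson's embedding theorem states that

$$\int|f|^2\,d|\sigma|\lesssim\|\sigma\|_{\rm C}\,\|f\|^2\qquad(f\in H^2). \tag{4}$$

**Green potentials:** The function $\rho(s,w)=|s-w|/|s+\bar w|$ is a metric on $\mathbb C_+$, and $d\tau=dA/x^2$ is hyperbolic area. For compactly supported positive measures, put

$$V^\mu(s)=\int\log\frac1{\rho(s,w)}\,d\mu(w),\qquad \mathcal E(\mu,\mu')=\int V^\mu d\mu'.$$

The form $\mathcal E$ is symmetric and positive definite, so measures of finite energy satisfy $\mathcal E(\mu,\mu')^2\le\mathcal E(\mu,\mu)\,\mathcal E(\mu',\mu')$ (Saff and Totik, 1997, Section II.5).

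## 4 CoNDOR

### 4.1 Formulation

Inputs are locally square integrable on $[0,\infty)$ and vanish at negative times. The following notation lets us treat both measures together.

| Measure | Past time $\omega_T(t)$ | Discount $\gamma$ | Kernel $\psi_i(t)$ |
|---|---|---|---|
| Scaled | $Te^{-t}$ | $1/2$ | $e^{-t/2}\phi_i(e^{-t})$ |
| Translated | $T-\theta t$ | any fixed $\gamma\ge0$ | $e^{\gamma t}\phi_i(1-t)\mathbf 1_{[0,1]}(t)$ |

The *history* at time $T$ is $h_T(t)=e^{-\gamma t}u(\omega_T(t))$, an element of $L^2(0,\infty)$. For the scaled measure, $\|h_T\|^2=\frac1T\int_0^T|u|^2$. For the translated measure, $\|h_T\|^2$ is a discounted energy, and the choice $\gamma=1/2$ gives $\|h_T\|\le\sup|u|$ at all times.

A change of variables turns (1) into $c(T)=\mathbb Uh_T$, where $(\mathbb Uh)_i=\langle h,\psi_i\rangle$. We scale $\Phi$ so that $\|\mathbb U\|\le1$.

**Definition 1.** An *SSM with $m$ states* is a triple $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^m$, $C\in\mathbb C^{N\times m}$ in which every eigenvalue of $A$ has real part greater than $\gamma$. Its state is the solution of (2) that starts from rest:

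$$\vec x(T)=\mathbb Wh_T,\qquad \mathbb Wh=\int_0^\infty e^{-t(A-\gamma I)}B\,h(t)\,dt.$$

Its *error* is $\|C\mathbb W-\mathbb U\|$, and its *condition number* is $\|C\|\,\|\mathbb W\|$. It is *diagonal* if $A$ is diagonal.

The restriction on eigenvalues loses nothing. A model with finite error has a square-integrable response $Ce^{-t(A-\gamma I)}B$, so any other modes are absent from its output and can be deleted.

The condition number measures how much a relative error in the state can affect the output. If LegS is diagonalized as $V\Lambda V^{-1}$, then $\mathbb W=V^{-1}\mathbb U$ and $C=V$, and we recover the usual quantity $\|V\|\|V^{-1}\|$.

**Definition 2.** $n_\Phi(\eta)$ is the least number of states of an SSM with error at most $\eta$, with no constraint on its structure or conditioning.

### 4.2 Diagonal SSMs for the scaled and translated measures

**Theorem 1.** *There are absolute constants $\kappa_0$ and $C_0$ with the following property. Take either measure, any $\Phi$ as above, and any $\eta\ge0$ with $n_\Phi(\eta)<\infty$. For every $\varepsilon\in(0,1)$ and $\kappa\ge\kappa_0$, there is a diagonal SSM with error at most $\eta+\varepsilon$, condition number at most $\kappa$, and*

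$$m\le\Big(1+C_0\frac{\log\log\kappa}{\log\kappa}\Big)\max\Big\{1,\frac{\log(1/\varepsilon)}{\log\kappa}\Big\}\;n_\Phi(\eta) \tag{5}$$

*states. In particular, $\|\hat c(T)-c(T)\|\le(\eta+\varepsilon)\|h_T\|$ for every input and every $T>0$.*

The proof is in Appendix A.4. Three cases, as $\varepsilon\to0$, are shown below.

| Condition number | States |
|---|---|
| $1/\varepsilon$ | $(1+o(1))\,n_\Phi(\eta)$ |
| $\varepsilon^{-1/p}$, for a fixed real $p\ge1$ | $(p+o(1))\,n_\Phi(\eta)$ |
| the absolute constant $\kappa_0$ | $O(n_\Phi(\eta)\log(1/\varepsilon))$ |

### 4.3 CoNDOR as a strengthening of SaFARi

**Proposition 1.**

*(a) For every $\Phi$ and both measures, $n_\Phi(\eta)<\infty$ for all $\eta>0$.*

*(b) Suppose that the $\phi_i$ have square-integrable derivatives, and take $\gamma=0$ in the translated case. Then DoT has a finite error $\eta_{\rm DoT}$, and $n_\Phi(\eta_{\rm DoT})\le N$.*

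*(c) For the scaled measure, $n_\Phi(\eta)\le d$ whenever each $\sum b_i\phi_i$ with $\|b\|=1$ is within $\eta$ in $L^2$ of a polynomial of degree less than $d$. For the $N$ lowest Fourier modes and $\eta<1$, this gives $n_\Phi(\eta)\lesssim N+\log(1/\eta)$.*

The proof is in Appendix A.6. By (a), Theorem 1 makes the mixing error as small as desired. This includes frames such as Haar wavelets, to which (3) does not apply. By (b), the accuracy of every DoT model can be matched, up to $\varepsilon$, by a diagonal model with $(1+o(1))N$ states and condition number $1/\varepsilon$.

There is also a counterpart to the perturbation bound of Babaei et al. (2025a, Theorem 4) that needs no assumption on eigenvectors. Rescale $B$ and $C$ so that $\|\mathbb W\|=1$. For the scaled measure, a diagonal $A$ satisfies $\|e^{-tA}\|\le e^{-t/2}$. A disturbance of norm at most $\epsilon_m$ on the right side of the state equation in (2) therefore changes the output by at most $2\kappa\epsilon_m$, at all times and for every $N$.

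## 5 Implementation Considerations

### 5.1 Reduction to a quadrature problem

From now on we identify a history with its Laplace transform $f$, so that $\mathbb Wf=f(A-\gamma I)B$. For a diagonal SSM with $A=\gamma I+\operatorname{diag}(\lambda_j)$ and $B=(\beta_j)$, this reads

$$\mathbb Wf=\big(\beta_jf(\lambda_j)\big)_{j=1}^m,\qquad\lambda_j\in\mathbb C_+. \tag{6}$$

Suppose that $(A',B',C')$ has $n$ states and error at most $\eta$. Let $\Theta$ be the Blaschke product whose zeros are the eigenvalues of $A'-\gamma I$, with multiplicity. By the Cayley–Hamilton theorem, the state map of this SSM vanishes on $\Theta H^2$. Hence

$$\|\mathbb U(I-P_\Theta)\|\le\eta. \tag{7}$$

It thus suffices to recover $P_\Theta f$ stably from a few weighted samples of $f$.

### 5.2 Construction of the nodes

The construction has real parameters $p\ge1$, $K\ge1$ and $0<r\le e^{-3}$, and an integer parameter $M\ge1$.

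1. Choose a Blaschke product $R$ of degree at most $(p-1)n$ that is small where $\Theta$ is small. It stands in for the fractional power $\Theta^{p-1}$.
2. Draw a random number $a$ with $r^p\le|a|\le(er)^p$. The solutions of $\Theta R=a$ are the main nodes, and there are at most $pn$ of them.
3. Find $O(n/K)$ squares $S_I$ outside which the quadrature weights have controlled Carleson norm.
4. Replace the contribution of this exceptional region by an integral around its edge. Discretize that integral with $M$ nodes per square.

The ingredients have classical sources. Step 1 uses weighted Fekete points (Saff and Totik, 1997). Step 2 is a Frostman shift (Garnett, 2007, Chapter II) used as a contour quadrature, in the spirit of Hale et al. (2008). Averaging over $a$ parallels the area argument of Banks et al. (2021). Step 3 adapts the stopping time behind the contours of Carleson (1962). That extra Blaschke factors can improve interpolation properties also appears, qualitatively, in Jones (1981).

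### 5.3 Error analysis

**Theorem 2.** *There is an absolute constant $C_1\ge1$ such that, for every Blaschke product $\Theta$ of degree $n\ge1$ and all $p,K,r,M$ as above, there are a map $\mathbb W$ of the form (6) and a linear map $D:\mathbb C^m\to\mathcal K_\Theta$ with*

$$m\le pn+C_1\frac{Mn}{K},\qquad \|D\|\|\mathbb W\|\le C_1\frac Kr,\qquad \|D\mathbb W-P_\Theta\|\le2(er)^p+C_1\frac Kr\,2^{-M/2}.$$

The proof is in Appendix A.3. Taking $K=\log^2\kappa$ makes the nodes of Step 4 a vanishing fraction of the total, while keeping $\log(1/r)\sim\log\kappa$. This is the source of the leading constant in (5).

### 5.4 Optimality

**Theorem 3.** *After enlarging $\kappa_0$ and $C_0$ if necessary, the following holds. Let $\kappa\ge\kappa_0$, $N\ge\log^2\kappa$ and $0<\varepsilon<1$.*

*(a) For the scaled measure and the first $N$ orthonormal Legendre polynomials, $n_\Phi(0)=N$. Every diagonal SSM with error at most $\varepsilon$ and condition number at most $\kappa$ has*

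$$m\ge\Big(1-C_0\frac{\log\log\kappa}{\log\kappa}\Big)\max\Big\{1,\frac{\log(1/\varepsilon)}{\log\kappa}\Big\}\;N. \tag{8}$$

*(b) For the translated measure and $\varepsilon<1/3$, there is a family $\Phi$ with $n_\Phi(\varepsilon)\le N$ such that (8) holds for every diagonal SSM with error at most $2\varepsilon$ and condition number at most $\kappa$.*

The proof is in Appendix A.5. The bound covers every choice of eigenvalues, input weights and readout, including learned ones.

## 6 Computational efficiency and runtime complexity

Suppose that the input has the constant value $u$ on $(T,T']$. Put $\Delta=\log(T'/T)$ for the scaled measure and $\Delta=(T'-T)/\theta$ for the translated measure. Then

$$x_j(T')=e^{-A_{jj}\Delta}\,x_j(T)+\beta_j\,\frac{1-e^{-A_{jj}\Delta}}{A_{jj}}\;u.$$

This update is exact, so Theorem 1 applies directly to the piecewise constant interpolant of a sampled signal. A step costs $O(m)$ operations, and the $m$ recurrences are independent. Unrolling them gives a closed-form kernel for every frame. Reading out all $N$ coefficients costs $O(Nm)$ each time they are requested.

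## 7 Conclusions

Every square-integrable frame admits a finite diagonal SSM with arbitrarily small error and bounded condition number. Relative to the smallest dense SSM, the worst-case cost in states is $(1+o(1))\max\{1,\log(1/\varepsilon)/\log\kappa\}$ for both measures.

This optimality is over all frames, and a particular frame may need fewer states. We count complex states and have not optimized $\kappa_0$ or $C_0$. The nodes are chosen once, offline, and we have not analyzed the cost of that computation. An efficient implementation and an empirical study are natural next steps.

## A Appendix

### A.1 Sublevel sets and fractional powers

**Lemma 1.** *Let $G$ be a Blaschke product of degree $k\ge1$, and let $b>0$.*

*(a) $\tau\{|G|\le e^{-b}\}\le8\pi k/b$.*

*(b) There is a positive measure $\mu_*$ of mass $k$ on $\{|G|=e^{-b}\}$ with $V^{\mu_*}=\min(-\log|G|,b)$.*

**Proof.** (a) Let $v=\min(-\log|G|,b)$. Since $G$ covers the disc $k$ times,

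$$\int|\nabla v|^2dA=\int_{|G|>e^{-b}}\Big|\frac{G'}{G}\Big|^2dA=2\pi kb.$$

As $v=0$ on $x=0$, Hardy's inequality in the variable $x$ gives $\int v^2d\tau\le4\int|\partial_xv|^2dA\le8\pi kb$. On the set in question $v=b$, which proves (a).

(b) For $|a|<1$, the counting measure of the $k$ solutions of $G=a$ has potential $-\log|(G-a)/(1-\bar aG)|$. Average these measures over the circle $|a|=e^{-b}$ and apply Jensen's formula. $\square$

**Lemma 2.** *Let $\Theta$ have degree $n\ge1$, and let $0<r<1$ and $\vartheta\ge0$. There is a Blaschke product $R$ of degree at most $\vartheta n$ with*

$$\int_{|\Theta|\le r/e}|R|^2\,d\tau\lesssim n\,r^{2\vartheta}.$$

**Proof.** The set $E=\{|\Theta|<r\}$ has compact closure in $\mathbb C_+$. Put $d(s)=\rho(s,\mathbb C_+\setminus E)$. Maximize

$$\prod_{i=1}^k\big(d(s_i)\,r^{-\vartheta}\big)\prod_{i<j}\rho(s_i,s_j)$$

over all $k\ge0$ and $s_1,\dots,s_k\in\overline E$. On $\overline E\times\overline E$ we have $\rho\le\rho_0<1$, so the product is at most $r^{-\vartheta k}\rho_0^{k(k-1)/2}$. The maximum is therefore attained. It is at least $1$, the value for $k=0$.

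Let $R$ have the maximizing points as its zeros. Neither adding a point nor removing one can increase the product, so

$$d(s)|R(s)|\le r^\vartheta\quad(s\in E),\qquad d(s_i)\prod_{j\ne i}\rho(s_i,s_j)\ge r^\vartheta\quad(1\le i\le k). \tag{A.1}$$

*The degree.* Put $b=\log(1/r)$. Let $\mu_i$ be harmonic measure at $s_i$ for the disc $\{\rho(\cdot,s_i)<d(s_i)\}$. It is supported in $\overline E$, and

$$V^{\mu_i}=\min\Big(\log\frac1{\rho(\cdot,s_i)},\ \log\frac1{d(s_i)}\Big).$$

Hence $\mathcal E(\mu_i,\mu_i)=-\log d(s_i)$, and $\mathcal E(\mu_i,\mu_j)\le V^{\mu_j}(s_i)\le-\log\rho(s_i,s_j)$ for $i\neq j$. By (A.1), the measure $\mu=\sum\mu_i$ has $\mathcal E(\mu,\mu)\le k\vartheta b$.

Take $\mu_*$ from Lemma 1(b) with $G=\Theta$. Then $\mathcal E(\mu,\mu_*)=kb$ and $\mathcal E(\mu_*,\mu_*)=nb$. Cauchy–Schwarz gives $(kb)^2\le k\vartheta b\cdot nb$, so $k\le\vartheta n$.

*The integral.* Each component $O$ of $E$ is simply connected, by the maximum principle. Let $\zeta:O\to\mathbb C_+$ be a conformal bijection. The map $\Theta/r$ is proper from $O$ to the disc, so $G_O=(\Theta/r)\circ\zeta^{-1}$ is a Blaschke product. Its degrees $n_O$ sum to $n$ over the components.

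For $s\in O$, let $d_0\le x$ be the Euclidean distance to $\partial O$. Koebe's one-quarter theorem gives $|\zeta'(s)|/\operatorname{Re}\zeta(s)\ge1/(2d_0)$. Since $|s+\bar w|\le2x+|s-w|$, we also have $d(s)\ge d_0/(2x+d_0)\ge d_0/(3x)$. Thus

$$\frac1{x\,d(s)}\le\frac{6|\zeta'(s)|}{\operatorname{Re}\zeta(s)}.$$

Changing variables and applying Lemma 1(a),

$$\int_{O\cap\{|\Theta|\le r/e\}}d(s)^{-2}\,d\tau\le36\,\tau\{|G_O|\le1/e\}\le288\pi\,n_O.$$

Sum over $O$ and use the first inequality in (A.1). $\square$

### A.2 The exceptional region

**Lemma 3.** *Let $\nu$ be a positive measure with compact support in $\mathbb C_+$ and $\int d\nu/x\lesssim n$. Let $K\ge1$. There are a finite union $\Omega$ of squares $S_I$ and a Lipschitz function $\chi:\mathbb C_+\to[0,1]$ such that:*

*(i) $\|\mathbf 1_{\Omega^c}\,\nu\|_{\rm C}\le2K$;*

*(ii) $\chi=1$ on $\Omega$, and $\chi$ vanishes outside $O(n/K)$ squares;*

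*(iii) $|\nabla\chi|\le1/x$ almost everywhere, and $\big\||\nabla\chi|\,dA\big\|_{\rm C}\lesssim1$.*

**Proof.** Put $v(I)=\nu(Q_I)/|I|$. Then

$$\sum_Iv(I)=\sum_J\nu(S_J)\sum_{I\supseteq J}\frac1{|I|}=\sum_J\frac{2\nu(S_J)}{|J|}\le4\int\frac{d\nu}x\lesssim n.$$

Call $I$ *active* if there is $I'\supseteq I$ with $v(I')>2K$ and with $v(J)>K$ for all $I\subseteq J\subseteq I'$. There are $O(n/K)$ active intervals. Let $\Omega$ be the union of their squares.

An inactive interval has $v\le2K$. The set $Q_I\setminus\Omega$ is covered by the boxes $Q_J$ of the maximal inactive intervals $J\subseteq I$. These intervals are disjoint, which proves (i).

Define $\chi(s)=\max(0,1-\operatorname{dist}(s,\Omega))$, with distance taken in the hyperbolic metric $|ds|/x$. If $\Omega$ is empty, put $\chi=0$. Each square is within distance $1$ of only $O(1)$ others. This gives (ii), and the definition gives $|\nabla\chi|\le1/x$.

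For the Carleson bound, call $I$ an *entry* if it is active and its parent is not. Call it an *exit* if it is inactive and its parent is active. Call both kinds *switches*. Entries have $v>2K$, and exits have $v\le K$. So the maximal entries inside an exit $I$ have total length at most $|I|/2$.

Entries and exits alternate along every chain of dyadic ancestors. Hence, for any switch $I$, the maximal switches of the same kind strictly inside $I$ have total length at most $|I|/2$. Summing two geometric series gives

$$\sum_{\text{switches }I\subseteq J}|I|\le4|J|\quad\text{for every dyadic }J. \tag{A.2}$$

We have $\mathbf 1_\Omega=\sum_{\rm entries}\mathbf 1_{Q_I}-\sum_{\rm exits}\mathbf 1_{Q_I}$, with finite sums. Thus $\nabla\chi$ is supported within hyperbolic distance $1$ of the sets $\partial Q_I\cap\mathbb C_+$, where $I$ is a switch. Two points $s,s'$ at distance at most $1$ satisfy $|s-s'|\le2x$ and $e^{-1}\le x/x'\le e$. The neighborhood of $\partial Q_I\cap\mathbb C_+$ therefore lies in the pair of truncated cones

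$$\Gamma_I=\{0<x\le6|I|,\ \operatorname{dist}(y,\partial I)\le3x\},\qquad\text{and}\qquad\int_{\Gamma_I}\frac{dA}x\le72|I|.$$

Fix $J$. If $\Gamma_I$ meets $Q_J$, then an endpoint of $I$ is within $6|J|$ of $J$. Such switches with $|I|\le|J|$ lie in $O(1)$ dyadic intervals of length $|J|$, so they contribute $O(|J|)$ by (A.2). Those with $|I|>|J|$ have endpoints in $|J|\mathbb Z$. Their union meets $Q_J$ in only $O(1)$ distinct cones, each contributing at most $12|J|$. Therefore $\int_{Q_J}|\nabla\chi|\,dA\lesssim|J|$. $\square$

### A.3 Proof of Theorem 2

**Step 1: the auxiliary product.** Take $R$ from Lemma 2 with $\vartheta=p-1$. Put $G=\Theta R$, which has degree $k\le pn$. Define

$$X=\{|\Theta|\le r/e\}\cup\{|G|\le e^{-p}\},\qquad H=\frac{|R|}{\max(|G|,r^p)}.$$

The set $X$ is compact. We have $H\le|R|/r^p$ everywhere, and $H\le e/r$ where $|\Theta|>r/e$. Lemmas 1(a) and 2 therefore give

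$$\tau(X)\lesssim n,\qquad\int_XH^2\,d\tau\lesssim\frac n{r^2}. \tag{A.3}$$

**Step 2: a random level.** Draw $a$ from the annulus $\mathcal A=\{r^p\le|a|\le(er)^p\}$ with probability density $1/(2\pi p|a|^2)$. Almost surely, $G-a$ has $k$ simple zeros $z_j$ in $\mathbb C_+$. They lie in $X$, because $|a|\le e^{-2p}$. The function

$$F=\frac R{G-a}$$

has residues $b_j=R(z_j)/G'(z_j)$ at these points.

On $G^{-1}(\mathcal A)$ we have $H=|R/G|$, and $\int_{G^{-1}(\mathcal A)}|G'/G|^2dA=2\pi pk$. The substitution $a=G(s)$, Cauchy–Schwarz and (A.3) give

$$\mathbb E\sum_j\frac{|b_j|}{\operatorname{Re}z_j}=\frac1{2\pi p}\int_{G^{-1}(\mathcal A)}\Big|\frac{G'}G\Big|\,\frac Hx\,dA\lesssim\frac{\sqrt{pk}}p\cdot\frac{\sqrt n}r\le\frac nr.$$

Next, let $z\in\mathbb C$ and $b=\max(|z|,r^p)$. If $a\in\mathcal A$ and $|z-a|<b/4$, then $|a|\ge3b/4$, so the density at $a$ is $O(b^{-2})$. Splitting the expectation at $|z-a|=b/4$ shows that $\mathbb E|z-a|^{-1}\lesssim1/b$. Taking $z=G(s)$ gives $\mathbb E|F|\lesssim H$. By (A.3) and Cauchy–Schwarz, $\mathbb E\int_X|F|\,d\tau\lesssim n/r$.

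We can therefore fix $a$ so that the $z_j$ are simple and the measure

$$\nu=r\Big(\sum_j|b_j|\,\delta_{z_j}+\mathbf 1_X|F|\,\frac{dA}x\Big)\qquad\text{satisfies}\qquad\int\frac{d\nu}x\lesssim n.$$

Outside $X$ we have $|G|\ge2|a|$, so $|F|\le2/|\Theta|\le2e/r$ there. On the imaginary axis,

$$\Big|F-\frac1\Theta\Big|=\frac{|a|}{|G-a|}\le2(er)^p. \tag{A.4}$$

**Step 3: removing the crowded nodes.** Let $f\in H^2$ and $g\in\mathcal K_\Theta$, and put $q=fg^\sharp\in H^1$. Then

$$\langle P_\Theta f,g\rangle=\frac1{2\pi}\int\frac{q(iy)}{\Theta(iy)}\,dy.$$

The function $F-\sum_jb_j/(s-z_j)$ is bounded and analytic in $\mathbb C_+$, and $H^1$ functions integrate to zero on the axis. Cauchy's formula thus gives

$$\frac1{2\pi}\int q(iy)F(iy)\,dy=-\sum_jb_j\,q(z_j).$$

Apply Lemma 3 to $\nu$. Since $\chi$ is Lipschitz with compact support, the Cauchy–Green formula gives

$$\frac1\pi\int\bar\partial\chi\,Fq\,dA=-\sum_j\chi(z_j)\,b_j\,q(z_j).$$

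Define

$$\sigma_1=-\sum_j(1-\chi(z_j))\,b_j\,\delta_{z_j},\qquad\sigma_2=\frac1\pi\,\bar\partial\chi\,F\,dA.$$

These identities and (A.4) yield

$$\Big|\langle P_\Theta f,g\rangle-\int q\,d(\sigma_1+\sigma_2)\Big|\le2(er)^p\,\|f\|\|g\|. \tag{A.5}$$

On $\Omega$ we have $\chi=1$, and $\nabla\chi=0$ almost everywhere. Use $|\nabla\chi|\le1/x$ on $X$ and $|F|\le2e/r$ off $X$ to obtain

$$|\sigma_1|+|\sigma_2|\le\frac1r\,\mathbf 1_{\Omega^c}\,\nu+\frac{2e}r\,|\nabla\chi|\,dA.$$

By Lemma 3, $\|\sigma_1\|_{\rm C}+\|\sigma_2\|_{\rm C}\lesssim K/r$.

**Step 4: discretizing $\sigma_2$.** The measure $\sigma_2$ is carried by $O(n/K)$ squares. For such a square $S_I$ with center $s_I$, put $\zeta=(s-s_I)/|I|$ and $D_I=\{|\zeta|\le\sqrt2\}$. Then $|\zeta|\le2^{-1/2}$ on $S_I$, and $x\ge|I|/12$ on $D_I$.

If $D_I$ meets $Q_J$, then $|I|\le24|J|$ and $I$ is within $O(|J|)$ of $J$. Consequently:

$(\ast)$ *Moving the mass that a positive measure has in each $S_I$ to arbitrary points of $D_I$ increases its Carleson norm by at most an absolute factor.*

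Expand $q=\sum_lq_l\zeta^l$, so that $|q_l|\le2^{-l/2}\max_{D_I}|q|$. Its interpolating polynomial at the $M$-th roots of unity $\xi$ is

$$\sum_\xi q(s_I+|I|\xi)\,L_\xi(\zeta)=\sum_lq_l\,\zeta^{\,l\bmod M},\qquad L_\xi(\zeta)=\frac1M\sum_{l<M}(\zeta/\xi)^l.$$

On $S_I$ this polynomial differs from $q$ by at most $7\cdot2^{-M/2}\max_{D_I}|q|$, and $\sum_\xi|L_\xi|\le4$.

Replace $\sigma_2$ on $S_I$ by atoms at the points $s_I+|I|\xi$, with weights $\int_{S_I}L_\xi\,d\sigma_2$. Together with $\sigma_1$, this produces a measure $\sigma=\sum_{j=1}^m\alpha_j\delta_{\lambda_j}$ that does not depend on $f$ or $g$. It has $m\le pn+O(Mn/K)$ atoms, and $\|\sigma\|_{\rm C}\lesssim K/r$ by $(\ast)$.

Let $|q|$ attain its maximum over $D_I$ at $w_I$. By $(\ast)$, Cauchy–Schwarz and (4), the replacement changes the integral in (A.5) by at most

$$7\cdot2^{-M/2}\sum_I|\sigma_2|(S_I)\,|f(w_I)\,g^\sharp(w_I)|\lesssim2^{-M/2}\,\frac Kr\,\|f\|\|g\|. \tag{A.6}$$

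**Step 5: the maps $\mathbb W$ and $D$.** Discard zero weights, put $\beta_j=|\alpha_j|^{1/2}$, and define $\mathbb W$ by (6). By (4), $\|\mathbb W\|^2\lesssim K/r$. Define $D$ by

$$\langle D\vec x,g\rangle=\sum_jx_j\,\frac{\alpha_j}{\beta_j}\,g^\sharp(\lambda_j)\qquad(g\in\mathcal K_\Theta).$$

The right side is antilinear in $g$ and has modulus at most $\|\vec x\|\,\|\mathbb Wg^\sharp\|$. Hence $\|D\|\le\|\mathbb W\|$, and so $\|D\|\|\mathbb W\|\lesssim K/r$. Finally, $\langle D\mathbb Wf,g\rangle=\int q\,d\sigma$, so (A.5) and (A.6) give the error bound. $\square$

### A.4 Proof of Theorem 1

Let $n=n_\Phi(\eta)$. The case $n=0$ is trivial. Otherwise take $\Theta$ as in Section 5.1. Put $\ell=\log\kappa$ and $\Lambda=\max\{1,\log(1/\varepsilon)/\ell\}$, so that $\kappa^{-\Lambda}\le\varepsilon$. Apply Theorem 2 with

$$K=\ell^2,\qquad r=\frac{C_1\ell^2}\kappa,\qquad p=\Lambda\,\frac{\log(4\kappa)}{\log(1/(er))},\qquad M=\Big\lceil2\log_2\frac{2\kappa}\varepsilon\Big\rceil.$$

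For $\kappa_0$ large enough, $K\ge1$, $r\le e^{-3}$ and $p\ge1$.

With these choices, $\|D\|\|\mathbb W\|\le C_1K/r=\kappa$ and

$$\|D\mathbb W-P_\Theta\|\le2(4\kappa)^{-\Lambda}+\kappa\,2^{-M/2}\le\varepsilon.$$

Since $\log(1/(er))=\ell-O(\log\ell)$, we have $p\le\Lambda(1+O(\log\ell/\ell))$. Since $M\lesssim\Lambda\ell$, we have $M/K\lesssim\Lambda/\ell$. This proves (5).

Take $A=\gamma I+\operatorname{diag}(\lambda_j)$, $B=(\beta_j)$ and $C=\mathbb UD$. As $\|\mathbb U\|\le1$, the condition number is at most $\kappa$. By (7),

$$\|C\mathbb W-\mathbb U\|\le\|\mathbb U(D\mathbb W-P_\Theta)\|+\|\mathbb U(I-P_\Theta)\|\le\varepsilon+\eta.\qquad\square$$

### A.5 The lower bound

The next lemma says that where $|\Theta|$ is somewhat smaller than $1/\kappa$, the Blaschke product of the nodes must be nearly as small as $\varepsilon$.

**Lemma 4.** *Let $\mathbb W$ have the form (6), and let $D:\mathbb C^m\to\mathcal K_\Theta$. Suppose that $\|D\mathbb W-P_\Theta\|\le\varepsilon<1/4$ and $\|D\|\|\mathbb W\|\le\kappa$, with $\kappa\ge1$. Let $\Psi$ be the Blaschke product with zeros $\lambda_1,\dots,\lambda_m$. Let $z\in\mathbb C_+$, $x=\operatorname{Re}z$ and $0<\delta\le1/2$. If $|\Theta|\le\delta^2/(30\kappa)$ on the disc $\mathcal D=\{|w-z|\le\delta x\}$, then*

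$$-\log|\Psi(z)|\ge(1-\delta)\log\frac1{4\varepsilon}.$$

**Proof.** Rescale so that $\|\mathbb W\|=1$ and $\|D\|\le\kappa$. Put

$$g_w(s)=\frac{\Theta(s)-\Theta(w)}{s-w}.$$

Since $P_\Theta k_w=(1-\overline{\Theta(w)}\Theta)k_w$, we have $g_w=-(P_\Theta k_w)^\sharp\in\mathcal K_\Theta$. Hence $\|g_w\|\le(2\operatorname{Re}w)^{-1/2}$, and for $w\in\mathcal D$,

$$|\langle g_w,g_z\rangle|=\frac{|1-\Theta(w)\overline{\Theta(z)}|}{|w+\bar z|}\ge\frac3{10x}.$$

For $w\in\mathcal D$ with $\Psi(w)\ne0$, consider the test function

$$f_w(s)=\frac{\Theta(s)\Psi(s)-\Theta(w)\Psi(w)}{\Psi(w)\,(s-w)}.$$

It has three properties:

- $f_w-g_w\in\Theta H^2$, so $P_\Theta f_w=g_w$.
- $f_w(\lambda_j)=-\Theta(w)/(\lambda_j-w)$.
- $\|f_w\|\le x^{-1/2}/|\Psi(w)|$, by the bound on $\|g_w\|$ with $\Theta\Psi$ in place of $\Theta$.

Let $v=D^*g_z$ and $Y(w)=\sum_j|\beta_jv_j|/|\lambda_j-w|$. Pairing $(D\mathbb W-P_\Theta)f_w$ with $g_z$ gives

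$$\frac3{10x}\le|\Theta(w)|\,Y(w)+\frac\varepsilon{\sqrt2\,x\,|\Psi(w)|}. \tag{A.7}$$

For $\lambda\in\mathbb C_+$, the mean of $1/|\lambda-w|$ over $w\in\mathcal D$ is at most $6/(\delta|\lambda+\bar z|)$. Indeed, if $|\lambda-z|\ge x$, then $|\lambda-w|\ge|\lambda-z|/2\ge|\lambda+\bar z|/6$. Otherwise $|\lambda+\bar z|\le3x$, and the mean is at most $2/(\delta x)$.

The mean of $Y$ is therefore at most $\frac6\delta\|v\|\,\|\mathbb Wk_z\|\le3\kappa/(\delta x)$. By Markov's inequality, $Y\le3\kappa/(\delta^2x)$ on at least a fraction $1-\delta$ of $\mathcal D$. At those points the first term on the right of (A.7) is at most $1/(10x)$, which forces $|\Psi(w)|\le4\varepsilon$. The function $\log|\Psi|$ is subharmonic and nonpositive, so the submean inequality on $\mathcal D$ completes the proof. $\square$

**Proof of Theorem 3(a).** The kernels $\psi_i$ form an orthonormal basis of the span of $e^{-a_jt}$, where $a_j=j+\frac12$ and $0\le j<N$. The Laplace transform of this span is $\mathcal K_\Theta$, where $\Theta$ has zeros $a_j$. Thus $\mathbb U^*\mathbb U=P_\Theta$.

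The values $f(a_j)$ determine $\mathbb Uf$, so $n_\Phi(0)\le N$. Any SSM with error less than $1$ has a state map that is injective on $\mathcal K_\Theta$, so it has at least $N$ states. This proves $n_\Phi(0)=N$, and it proves (8) when $\varepsilon\ge1/\kappa$.

Now let $\varepsilon<1/\kappa$. The map $D=\mathbb U^*C$ satisfies the norm hypotheses of Lemma 4. Put

$$\ell=\log\kappa,\qquad\delta=1/\ell,\qquad b=\ell+2\log\ell+12,\qquad J=\lceil3b\rceil.$$

For $\kappa_0$ large enough, $b\le2\ell$, $J\le7\ell$ and $N\ge2J$. Let $\Theta_1$ be the factor of $\Theta$ with zeros $a_j$ for $J\le j<N$. Fix $z$ with $|\Theta_1(z)|=e^{-b}$, and let $x=\operatorname{Re}z$.

We claim that $\Theta_1$ has no zero in the disc $|w-z|<x/2$. A zero $a_i$ in this disc would satisfy $\rho(z,a_i)\le1/3$. Choose $J$ consecutive indices in $[J,N)$ that include $i$. For each such index $j$ we have $1/2\le a_j/a_i\le2$, so $\rho(a_i,a_j)\le1/3$ and $\rho(z,a_j)\le2/3$. Then $|\Theta_1(z)|\le(2/3)^J<e^{-b}$, a contradiction.

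Harnack's inequality now gives, for $|w-z|\le\delta x$,

$$-\log|\Theta(w)|\ge-\log|\Theta_1(w)|\ge(1-4\delta)\,b\ge b-8\ge\log(30\kappa/\delta^2).$$

So Lemma 4 applies at every point of $\{|\Theta_1|=e^{-b}\}$. Integrate its conclusion against the measure $\mu_*$ that Lemma 1(b) provides for $\Theta_1$:

$$(N-J)(1-\delta)\log\frac1{4\varepsilon}\le\int-\log|\Psi|\,d\mu_*=\sum_{j=1}^mV^{\mu_*}(\lambda_j)\le mb.$$

Finally, $J/N\le7/\ell$, $\log\frac1{4\varepsilon}\ge(1-2/\ell)\log\frac1\varepsilon$, and $b=\ell+O(\log\ell)$. These estimates give (8). $\square$

**Proof of Theorem 3(b).** Take the kernels $\psi_i$ from part (a). Let $\mathbb U_\alpha$ be the analysis operator of the orthonormal family $e_i(t)=\sqrt\alpha\,\psi_i(\alpha t)$. It is realized exactly with $N$ states, using the nodes $\alpha a_j$. Dilation is unitary and preserves the form (6), so the lower bound of part (a) holds for $\mathbb U_\alpha$.

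Define $\phi_i(1-t)=e^{-\gamma t}e_i(t)$ for $0\le t\le1$. The translated kernels of this family are $e_i\mathbf 1_{[0,1]}$. Hence $\|\mathbb U\|\le1$, and $\|\mathbb U-\mathbb U_\alpha\|\le\varepsilon$ for large $\alpha$. In particular, $n_\Phi(\varepsilon)\le N$.

A diagonal SSM with error at most $2\varepsilon$ approximates $\mathbb U_\alpha$ to within $3\varepsilon<1$. So (8) holds with $3\varepsilon$ in place of $\varepsilon$. This substitution changes the bound by a factor $1-O(1/\log\kappa)$, which is absorbed into $C_0$. $\square$

### A.6 Proof of Proposition 1

(a) Let $P_d$ be the orthogonal projection onto the span of $e^{-(j+1/2)t}$ for $0\le j<d$. The $d$ values $f(j+\frac12)$ determine $P_df$, so $\mathbb UP_d$ is realized with $d$ states. The unitary map $\phi\mapsto e^{-t/2}\phi(e^{-t})$ sends the polynomials of degree less than $d$ onto this span. Hence $P_d\to I$ strongly. As $\mathbb U$ has finite rank, $\|\mathbb U-\mathbb UP_d\|=\|(I-P_d)\mathbb U^*\|\to0$.

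(b) The DoT state is a fixed linear image of the DoT state for an orthonormal basis of $\operatorname{span}\Phi$, so we may assume that $\Phi$ is orthonormal. Integration by parts in (3) gives $A+A^*=I+BB^*$ in the scaled case and $A+A^*\succeq BB^*$ in the translated case. With $A_\gamma=A-\gamma I$, both cases give

$$\frac d{dt}\Big(e^{-tA_\gamma}e^{-tA_\gamma^*}\Big)\preceq-e^{-tA_\gamma}BB^*e^{-tA_\gamma^*}.$$

Integrating shows that $e^{-tA_\gamma}B$ is square integrable, so the error is finite. Deleting unused modes, as after Definition 1, leaves at most $N$ states.

(c) For the scaled measure, $\|(I-P_d)\mathbb U^*b\|$ is the $L^2$ distance from $\sum b_i\phi_i$ to the polynomials of degree less than $d$. The first claim then follows from the proof of (a).

A unit-norm combination of the $N$ lowest Fourier modes has $d$-th derivative bounded by $\sqrt N(\pi N)^d$. Its Taylor remainder about $1/2$ is therefore at most $\sqrt N(\pi N/2)^d/d!$. For $d\ge e\pi N$ this is at most $\sqrt N\,2^{-d}$, which proves the second claim. $\square$
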